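# How Much Separation Does the Plurality Rule Need? A Sharp Threshold for Inference with Many Invalid Instruments

Claude

*Autonomous unpublished manuscript*

**Summary.** The plurality rule identifies a causal effect when the valid instruments form the largest group with a common ratio estimand. In high dimensions, two-stage hard thresholding (TSHT) turns this rule into a confidence interval by assuming that distinct ratios are of order $\sqrt{\log p_z}$ standard errors apart, where $p_z$ is the number of instruments. Its authors conjectured that this assumption is necessary. We determine the separation that is needed, including the constant. It depends on the margin $m$ by which the valid instruments win the vote among $q$ relevant instruments. The threshold is $\sqrt{8\log(q/m^2)}$ standard errors if $m\ll\sqrt q$, and $2\pi/\sqrt{\log(m^2/q)}$ standard errors if $\sqrt q\ll m\ll q$. The conjecture therefore holds for close votes and fails for clear ones, where the required separation tends to zero. Below the threshold, no estimator is uniformly consistent, however large the sample. Above it, we construct confidence intervals by counting votes through deconvolution, without classifying instruments. The construction allows correlated instruments, unequal strengths and high dimensional covariates. If the valid instruments form a fixed fraction and strengths are comparable, any diverging separation above the threshold gives length arbitrarily close to the oracle's.

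## 1. Introduction

### 1.1. Motivation: Separated Instruments

In an instrumental variables (IV) analysis with many candidates, such as a Mendelian randomization study, each instrument points to its own value of the causal effect. This value is the ratio of its association with the outcome to its association with the exposure. Valid instruments point to the truth. The plurality rule of Guo et al. [2018] and Hartwig et al. [2017] asks that they outnumber every other group with a common ratio. It identifies the effect even when most instruments are invalid.

The rule concerns exact ties, but ratios are estimated with error. For their high dimensional results, Guo et al. [2018] assume that any two distinct ratios differ by a multiple of $\sqrt{\log p_z}$ standard errors. This is their condition (IN3). (We use the labels of their arXiv version.) It lets TSHT classify every instrument correctly. They close by suggesting that (IN3) is most likely necessary, because one misclassified instrument can spoil inference, and they leave open whether other methods can weaken it.

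The answer decides when the plurality rule can be used with data. Our starting point is that the rule involves only the sizes of the groups, and sizes can be estimated when membership cannot.

### 1.2. Prior Work

Kang et al. [2016] and Bowden et al. [2016] estimate the effect when most instruments are valid. Under the plurality rule, Guo et al. [2018] and Windmeijer et al. [2021] obtain oracle inference through consistent selection, as do Lin et al. [2024] under a related sparsity rule. Burman et al. [2026] avoid selection by using a smoothed mode, with a fixed number of instruments and a fixed gap.

Guo [2023] gives uniformly valid intervals that tolerate selection errors; see Mei et al. [2026] for several treatments. Guo's finite-sample plurality rule requires the valid instruments to outnumber the invalid ones in every window whose width is of order $\sqrt{\log n}$ standard errors. Unlike our conditions, it allows invalid ratios arbitrarily close to the truth. However, it pools all groups within a window, whereas we resolve them. To our knowledge, the separation that the plurality rule itself requires has not been determined.

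Our tools come from mixture estimation and super-resolution. Fourier methods for a null component are developed by Jin and Cai [2007], Kotekal and Gao [2025] and Wang et al. [2026]. For $k$ Gaussian components on the line, polynomial sample size requires a separation of order $1/\sqrt{\log k}$ [Moitra and Valiant, 2010, Moitra, 2015, Qiao et al., 2022]. Gassiat and Naulet [2026] study the number of components at smaller separations. These works recover all components, and do not give sharp constants or a transition in the margin. Recovering all of $q$ labels requires separation $\sqrt{8\log q}$ [Chen and Yang, 2021, Ndaoud, 2022], which agrees with our threshold at $m=1$.

The frequency cut-off behind our constant $2\pi$ is familiar in deterministic super-resolution [Donoho, 1992, Diederichs, 2019]. So is the use of non-negativity and of functions that vanish on the support [Schiebinger et al., 2015, Morgenshtern and Candès, 2016]. We also borrow imaginary noise from Stefanski [1989], the conversion of a signed kernel into a Markov kernel from Lou et al. [2024], and splitting by added noise from Rasines and Young [2023].

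### 1.3. Our Contributions

We make three contributions. First, we find the threshold for the separation $\Delta$, measured in standard errors.

| Margin | Uniform inference is possible if | and impossible if |
|---|---|---|
| $m\ll\sqrt q$ | $\Delta\ge(1+\varepsilon)\sqrt{8\log(q/m^2)}$ | $\Delta\le(1-\varepsilon)\sqrt{8\log(q/m^2)}$ |
| $m\asymp\sqrt q$ | $\Delta\to\infty$ | $\Delta=O(1)$ |
| $\sqrt q\ll m\ll q$ | $\Delta\ge(1+\varepsilon)\,2\pi/\sqrt{\log(m^2/q)}$ | $\Delta\le(1-\varepsilon)\,2\pi/\sqrt{\log(m^2/q)}$ |

If $m=q^{0.4}$, a separation of order $\sqrt{\log q}$ is necessary. If $m=q^{0.6}$, order $1/\sqrt{\log q}$ suffices, and neighbouring groups may overlap almost completely. The positive results hold under the strength and sparsity conditions of Guo et al. [2018].

Second, when the valid instruments form a small fixed fraction, we find the minimax rate as $\Delta\to0$. It is the oracle rate multiplied by $\exp\{(2\pi^2+o(1))/\Delta^2\}$.

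Third, we show that any diverging separation above the threshold allows intervals of nearly oracle length.

Section 2 sets up the model, Section 3 describes the method and Section 4 states the results. Section 5 discusses limitations. All proofs are in the Supplementary Materials.

## 2. Model

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_\infty$ for the largest absolute entry. Let $\varphi(x;\sigma^2)=(2\pi\sigma^2)^{-1/2}\exp\{-x^2/(2\sigma^2)\}$, also for complex $x$ and complex $\sigma^2$ with positive real part, and let $\varphi(x)=\varphi(x;1)$. The letters $c,C$ denote positive constants that depend only on constants declared fixed. Limits are taken along arbitrary sequences of designs and parameters. The conclusions are therefore uniform over any class on which the conditions hold uniformly.

### 2.1. Models and Instrumental Variables Assumptions

We observe an outcome $Y_i$, an exposure $D_i$, instruments $\mathbf Z_{i\cdot}\in\mathbb R^{p_z}$ and covariates $\mathbf X_{i\cdot}\in\mathbb R^{p_x}$ for $i=1,\dots,n$, with

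$$Y_i=\mathbf Z_{i\cdot}^\top\boldsymbol\pi^*+D_i\beta^*+\mathbf X_{i\cdot}^\top\boldsymbol\phi^*+e_i,\qquad D_i=\mathbf Z_{i\cdot}^\top\boldsymbol\gamma^*+\mathbf X_{i\cdot}^\top\boldsymbol\psi^*+\epsilon_{i2}.\tag{1}$$

The causal effect is $\beta^*$. Let $\mathbf W=(\mathbf Z,\mathbf X)$ and $p=p_z+p_x$. We condition on $\mathbf W$. The reduced form for $Y_i$ has instrument coefficients $\boldsymbol\Gamma^*=\beta^*\boldsymbol\gamma^*+\boldsymbol\pi^*$ and error $\epsilon_{i1}=\beta^*\epsilon_{i2}+e_i$. The pairs $(\epsilon_{i1},\epsilon_{i2})$ are independent $N(0,\boldsymbol\Theta^*)$.

The relevant and valid instruments are

$$\mathcal S^*=\{j:\gamma_j^*\ne0\},\qquad \mathcal V^*=\{j\in\mathcal S^*:\pi_j^*=0\},$$

with sizes $q$ and $v$. We assume $v\to\infty$. The ratio of $j\in\mathcal S^*$ is $\theta_j=\Gamma_j^*/\gamma_j^*=\beta^*+\pi_j^*/\gamma_j^*$. A *group* is a maximal set of instruments with the same ratio.

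Like TSHT, our method starts from estimators $\widehat{\mathcal S},\widehat{\boldsymbol\Gamma},\widehat{\boldsymbol\gamma},\widehat{\boldsymbol\Theta}$. Let $M\ge1$ be a fixed, known constant.

**(I1)** (Inputs) $\mathbf P(\widehat{\mathcal S}=\mathcal S^*)\to1$, and on this event

$$\sqrt n\,(\widehat\Gamma_j-\Gamma_j^*,\ \widehat\gamma_j-\gamma_j^*)^\top=\xi_j+\rho_j,\qquad j\in\mathcal S^*.\tag{2}$$

The $\xi_j$ are jointly centred normal with $\operatorname{Cov}(\xi_j,\xi_k)=\Omega_{jk}\boldsymbol\Theta^*$, where $\boldsymbol\Omega$ is known. The eigenvalues of $\boldsymbol\Omega$ and $\boldsymbol\Theta^*$ lie in $[1/M,M]$, and $\sum_j\|\rho_j\|^2+q\|\widehat{\boldsymbol\Theta}-\boldsymbol\Theta^*\|^2=o_p(1)$.

**(I2)** (Individual strength) $\delta_{\min}=\min_{j\in\mathcal S^*}|\gamma_j^*|\gg\sqrt{\log q/n}$.

For ordinary least squares, (2) holds with $\rho_j=0$ and $\boldsymbol\Omega$ a block of $(\mathbf W^\top\mathbf W/n)^{-1}$. The conditions also cover the high dimensional setting of Guo et al. [2018].

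**PROPOSITION 1.** *Let the rows of $\mathbf W$ be independent and identically distributed with bounded sub-Gaussian norm. Let the eigenvalues of their second moment matrix $\boldsymbol\Sigma^*$, and of $\boldsymbol\Theta^*$, be bounded away from zero and infinity. Let $s$ be the largest number of non-zero entries of $\boldsymbol\pi^*,\boldsymbol\phi^*,\boldsymbol\gamma^*,\boldsymbol\psi^*$. If $\delta_{\min}\gg\sqrt{\log p_z/n}$ and $\sqrt q\,s\log p/\sqrt n\to0$, then there are debiased Lasso estimators for which (I1) and (I2) hold, for some $M$, with probability tending to one over $\mathbf W$.*

### 2.2. Separation and the Margin of the Vote

The standard error of $\widehat\Gamma_j/\widehat\gamma_j$ is $\sigma_j$, where

$$\sigma_j^2=\frac{\Omega_{jj}(\Theta_{11}^*-2\theta_j\Theta_{12}^*+\theta_j^2\Theta_{22}^*)}{n\gamma_j^{*2}}.\tag{3}$$

Let $\tau\ge\max_j\sigma_j$ be a known bound. For given $\Delta>0$ and an integer $m\ge1$, we assume the following.

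**(SEP)** If $\theta_j\ne\theta_k$, then $|\theta_j-\theta_k|\ge\Delta\tau$.

**(MAR)** $v\ge m+\max_{c\ne0}|\{j\in\mathcal S^*:\pi_j^*/\gamma_j^*=c\}|$.

The plurality rule is (MAR) with $m=1$. The bound $\tau=M(1+\max_j|\theta_j|)/(\sqrt n\,\delta_{\min})$ is always valid, and with it (IN3) is (SEP) with $\Delta\asymp\sqrt{\log p_z}$. The number of groups is unrestricted, and a group may consist of one instrument.

The threshold will be

$$\Delta^*=\begin{cases}\sqrt{8\log(q/m^2)},& m^2/q\to0,\\ 2\pi\big/\sqrt{\log(m^2/q)},& m^2/q\to\infty.\end{cases}\tag{4}$$

The two expressions have different origins. For large $\Delta$, about $qe^{-\Delta^2/8}$ instruments fall midway between two groups. Once their expected effect is removed, the error in the count is the square root of this number. For small $\Delta$, the Fourier transform of the ratios can be estimated to within $m$ only up to frequency $\sqrt{\log(m^2/q)}$. Each group has two unknowns, a position and a size, and determining both takes frequencies up to $2\pi/\Delta$.

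## 3. Confidence Interval Estimation via Deconvolved Voting

Fix $\varepsilon\in(0,1)$ and set

$$\eta=\varepsilon/40,\qquad \bar\tau=(1+\eta)\tau,\qquad \bar\Delta=\Delta/(1+\eta),\qquad t_j=\theta_j/\bar\tau.$$

Distinct $t_j$ are at least $\bar\Delta$ apart. We work on the event $\widehat{\mathcal S}=\mathcal S^*$, and $j$ ranges over this set. Wherever a formula is undefined, the output is arbitrary.

### 3.1. First Step: Standardize the Ratio Estimates

Ratio estimates are not normal, and their variances differ. Deconvolution would amplify both defects, so we first remove them by randomization.

Let $\eta'=\eta/(3M)$ and draw $U$ uniformly from $[0,1]$. Round each entry of $\widehat{\boldsymbol\Theta}+2\eta'\mathbf I$ down to the grid $(\eta'/2)(\mathbb Z+U)$, and call the result $\widetilde{\boldsymbol\Theta}$. Add independent $N(0,\Omega_{jj}(\widetilde{\boldsymbol\Theta}-\widehat{\boldsymbol\Theta})/n)$ noise to each pair $(\widehat\Gamma_j,\widehat\gamma_j)$ to get $(\widetilde\Gamma_j,\widetilde\gamma_j)$. With $c_0=\widetilde\Theta_{12}/\widetilde\Theta_{22}$, $s_2^2=\widetilde\Theta_{22}$ and $s_1^2=\widetilde\Theta_{11}-c_0^2s_2^2$, put

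$$A_j=\sqrt{\frac n{\Omega_{jj}}}\,\frac{\widetilde\Gamma_j-c_0\widetilde\gamma_j}{s_1},\qquad B_j=\sqrt{\frac n{\Omega_{jj}}}\,\frac{\widetilde\gamma_j}{s_2},\qquad \varsigma=\frac{\bar\tau s_2}{s_1}.$$

Let $L=2\log q$ and $H=C_0\sqrt L$, where $C_0$ is a large constant depending on $\eta$. Define the real function

$$k(y\mid A,B)=\int_{-H}^{H}\varphi\Big(y-\frac{A}{B+iw};\ \varsigma^2-\frac1{(B+iw)^2}\Big)\varphi(w)\,dw.\tag{5}$$

Independently for each $j$, draw $y_j$ from the density proportional to the positive part of $k(\cdot\mid A_j,B_j)$. Set $T_j=(c_0+y_js_1/s_2)/\bar\tau$. Lemma 1 shows that $T_j$ can be treated as exactly $N(t_j,1)$.

### 3.2. Second Step: Deconvolve

Let $\omega=2\pi(1+\eta)/\bar\Delta$. Write $\mathcal F\nu(u)=\int e^{iux}d\nu(x)$ and $\|F\|_\omega^2=(2\omega)^{-1}\int_{-\omega}^{\omega}|F|^2$. For weights $a_j\ge0$, we estimate $\mu_a=\sum_ja_j\delta_{t_j}$ by a finite non-negative measure $\nu_a$ that minimizes

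$$Q(\nu)=\Big\|\mathcal F\nu(u)-e^{u^2/2}\sum_ja_je^{iuT_j}\Big\|_\omega^2\tag{6}$$

to within an additive error $\|a\|^2(e^{\omega^2}-1)$. This is a convex problem. It involves neither the number of groups nor a separation constraint. For signed weights we treat the positive and negative parts separately and subtract. For unit weights we write $\mu_1$ and $\nu_1$.

### 3.3. Voting and Recounting

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $(-2,2)$. Unless the vote is close, the winner is

$$\widehat t\in\operatorname*{argmax}_b\int\chi\{8(x-b)/\bar\Delta\}\,d\nu_1(x).\tag{7}$$

If $m^2/q\to0$, this count is too noisy and we recount. Let $u(x)=\big||x|-\bar\Delta/2\big|$. Fix a smooth $\chi_1$ that vanishes on $[0,1/2-3\eta]$ and equals one on $[1/2-2\eta,\infty)$. For $k=0,1$ define

$$h_k(x)=x^k\,\mathbf 1(|x|>\bar\Delta/2),\qquad f_k(x)=(h_k-h_k*\varphi)(x)\,\chi_1\{u(x)/\bar\Delta\}.$$

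We estimate $O_k(b)=\sum_ja_jh_k(t_j-b)$ by

$$\widehat O_k(b)=\sum_ja_jh_k(T_j-b)+\int f_k(x-b)\,d\nu_a(x).\tag{8}$$

With unit weights, $O_0(b)$ is the number of votes against $b$. The first term of (8) counts them directly, and the second corrects for spill-over between groups.

For $b$ in the grid $\mathcal G=\eta\bar\Delta\,\mathbb Z$, let $n_b$ be the number of raw ratios $R_j=\widehat\Gamma_j/(\bar\tau\widehat\gamma_j)$ within $\eta\bar\Delta$ of $b$. Shortlist the points with $n_b\ge\max_{b'}n_{b'}/2$. In a close vote, $\widehat t$ is a shortlisted point that minimizes $\widehat O_0$ with unit weights.

### 3.4. Point Estimate and Confidence Interval

With $\widehat\chi(x)=\chi\{4(x-\widehat t)/\bar\Delta\}$, we estimate $v$ and $\beta^*$ by

$$\widehat v=\int\widehat\chi\,d\nu_1,\qquad \widehat\beta=\frac{\bar\tau}{\widehat v}\int x\,\widehat\chi(x)\,d\nu_1(x).\tag{9}$$

Theorem 1 gives confidence intervals centred at $\bar\tau\widehat t$ and at $\widehat\beta$.

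### 3.5. An Interval of Nearly Oracle Length

When $\Delta\to\infty$, we can refine $\widehat\beta$. Fix $\iota>0$ and let $\mathbf K=(1+\iota)\operatorname{diag}(1,4/\iota,4/\iota)$. The matrix $\mathbf K-\mathbf 1\mathbf 1^\top$ is positive definite, because the reciprocals of the diagonal entries of $\mathbf K$ sum to less than one. Form three copies $(\boldsymbol\Gamma^{(l)},\boldsymbol\gamma^{(l)})$, $l=1,2,3$, by adding normal noise with covariance $(\mathbf K-\mathbf 1\mathbf 1^\top)\otimes\boldsymbol\Omega\otimes\widehat{\boldsymbol\Theta}/n$ to the inputs.

Round $\widehat\beta$ to the nearest point $b$ of $\eta\Delta\tau\mathbb Z$, and set

$$\widehat{\mathcal V}=\{j:|\Gamma_j^{(2)}/\gamma_j^{(2)}-b|\le\Delta\tau/2\},\qquad w_{\widehat{\mathcal V}}=(\boldsymbol\Omega_{\widehat{\mathcal V}\widehat{\mathcal V}})^{-1}\boldsymbol\gamma^{(2)}_{\widehat{\mathcal V}}.$$

Let $w_j=0$ outside $\widehat{\mathcal V}$, and $a_j=w_j\gamma_j^{(3)}$. The set $\widehat{\mathcal V}$ may contain many invalid instruments, so we subtract their contribution.

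Apply Sections 3.1 and 3.2 to the first copy, with $\widehat{\boldsymbol\Theta}$, $M$ and $\tau^2$ multiplied by $1+\iota$ and the product $\Delta\tau$ unchanged. Let $\bar\tau$ denote the new scale, and compute $\widehat O_k=\widehat O_k(b/\bar\tau)$ with the weights $a$. Define

$$\widehat\beta_O=b+\frac{w^\top(\boldsymbol\Gamma^{(1)}-b\boldsymbol\gamma^{(1)})-\bar\tau\widehat O_1}{w^\top\boldsymbol\gamma^{(1)}-\widehat O_0},\qquad \widehat{\operatorname{Var}}=\frac{(1+\iota)(\widehat\Theta_{11}-2\widehat\beta_O\widehat\Theta_{12}+\widehat\beta_O^2\widehat\Theta_{22})}{n\,w^\top\boldsymbol\gamma^{(2)}}.\tag{10}$$

## 4. Theoretical Results

### 4.1. Inference Above the Threshold

The first lemma reduces the problem to normal observations with a common known variance. They need not be independent.

**LEMMA 1.** *Under (I1) and (I2), there are random variables $T_j^\circ\sim N(t_j,1)$ such that $\mathbf P(T_j=T_j^\circ\text{ for all }j)\to1$ and, for all square integrable functions $g_j$,*

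$$\operatorname{Var}\Big\{\sum_jg_j(T_j^\circ)\Big\}\le M^2\sum_j\operatorname{Var}\{g_j(T_j^\circ)\}.\tag{11}$$

*The $T_j^\circ$ are functions of $(\xi_j)$ and of independent auxiliary randomness.*

The second lemma shows that (6) recovers smooth local summaries of $\mu_a$. For twice continuously differentiable $f$, let

$$|||f|||=\sum_{l\in\mathbb Z}\ \sup_{l\bar\Delta\le x\le(l+1)\bar\Delta}\big(|f|+\bar\Delta|f'|+\bar\Delta^2|f''|\big)(x).$$

**LEMMA 2.** *Under (I1), (I2) and (SEP), for non-random weights $a$,*

$$\sup_{|||f|||\le1}\Big|\int f\,d(\nu_a-\mu_a)\Big|=O_p\{\|a\|(e^{\omega^2}-1)^{1/2}\},\tag{12}$$

*with constants that depend only on $\varepsilon$ and $M$.*

**THEOREM 1.** *Suppose that (I1), (I2), (SEP) and (MAR) hold, together with one of the following:*

*(a) $m^2/q\to0$ and $\Delta\ge(1+\varepsilon)\Delta^*$;*

*(b) $m\asymp\sqrt q$ and $\Delta\to\infty$;*

*(c) $m^2/q\to\infty$ and $\Delta\ge(1+\varepsilon)\Delta^*$.*

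*Then $\mathbf P(|\bar\tau\widehat t-\beta^*|\le\Delta\tau/4)\to1$. If also $v/\sqrt q\to\infty$, which is automatic in case (c), then $\widehat v/v\xrightarrow{p}1$ and for each $\alpha\in(0,1)$ there is $C_\alpha=C(\alpha,\varepsilon,M)$ with*

$$\liminf_{n\to\infty}\mathbf P\Big[|\widehat\beta-\beta^*|\le C_\alpha\,\tau\frac{\sqrt q}{\widehat v}\exp\Big\{\frac{2\pi^2(1+\varepsilon)}{\Delta^2}\Big\}\Big]\ge1-\alpha.\tag{13}$$

Condition (SEP) remains true when $\Delta$ is lowered, so we may always run the method with $\Delta=O(\sqrt{\log q})$. With bounded ratios and $\tau\asymp\max_j\sigma_j$, condition (I2) then gives $\Delta\tau\to0$, so the first interval shrinks to $\beta^*$. If $v\asymp q$ and $\Delta$ is bounded below, the interval in (13) has length of order $\tau/\sqrt q$. This is the oracle rate when strengths are comparable.

### 4.2. Impossibility Below the Threshold

The lower bounds hold in a very simple design. Let $p_z=q$, $p_x=0$, $n\ge q^4$, $\mathbf Z^\top\mathbf Z=n\mathbf I$, $\boldsymbol\Theta^*=\mathbf I$ and $\gamma_j^*=1$ for all $j$, with all of this known. Conditions (I1) and (I2) then hold.

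For constants $b_0,c_1>0$, let $\tau^2=(1+4b_0^2)/n$. Let $\mathcal P$ be the set of $(\beta^*,\boldsymbol\pi^*)$ that satisfy (SEP), (MAR), $\max_j|\theta_j|\le2b_0$ and $v\ge c_1q$.

**THEOREM 2.** *For every $\varepsilon\in(0,1)$ there are $b_0,c_1>0$ such that the following hold for all estimators $\widetilde\beta$ and all confidence intervals, randomized or not.*

*(a) Suppose that $m\ll\sqrt q$ or $\sqrt q\ll m\ll q$, and that $\Delta\le(1-\varepsilon)\Delta^*$. Then*
$$\sup_{\mathcal P}\mathbf P(|\widetilde\beta-\beta^*|\ge b_0/2)\ge1/2-o(1).$$
*Any interval with coverage at least $1-\alpha-o(1)$ throughout $\mathcal P$ has, at some point of $\mathcal P$, length at least $b_0$ with probability at least $1-2\alpha-o(1)$.*

*(b) If $m=O(\sqrt q)$ and $\Delta=O(1)$, then $\liminf\sup_{\mathcal P}\mathbf P(|\widetilde\beta-\beta^*|\ge b_0/2)>0$.*

*(c) If $m\ll q$, $\Delta\to0$ and $\Delta\ge2\pi/\sqrt{\log q}$, then*
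$$\sup_{\mathcal P}\mathbf P\Big[|\widetilde\beta-\beta^*|\ge\frac{\tau}{\sqrt q}\exp\Big\{\frac{2\pi^2(1-\varepsilon)}{\Delta^2}\Big\}\Big]\ge1/2-o(1).$$

The constant $b_0$ does not shrink with $n$. Below the threshold, the data can leave us unable to choose between two distant values of the effect. Part (c) shows that the exponent in (13) is sharp.

Theorems 1 and 2 settle the question of Guo et al. [2018]. Under the plurality rule alone, a separation of order $\sqrt{\log q}$ is necessary, which is the order in (IN3) when $\log p_z\asymp\log q$. It remains necessary for margins up to $q^{1/2-c}$. For margins above $q^{1/2+c}$, it can be divided by $\log q$.

### 4.3. Oracle Length Without Consistent Selection

An oracle that knows $\mathcal V^*$ would combine the valid instruments by generalized least squares, with variance

$$\operatorname{Var}_{\rm or}=\frac{\Theta_{11}^*-2\beta^*\Theta_{12}^*+\beta^{*2}\Theta_{22}^*}{n\,\boldsymbol\gamma_{\mathcal V^*}^{*\top}(\boldsymbol\Omega_{\mathcal V^*\mathcal V^*})^{-1}\boldsymbol\gamma^*_{\mathcal V^*}}.$$

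For least squares inputs, this is the usual variance of oracle two-stage least squares.

**THEOREM 3.** *Suppose that the conditions of Theorem 1 hold with $\Delta\to\infty$. Suppose also that $v\ge q/M$, and that $|\theta_j|\le M$ and $|\gamma_j^*|\le M/(\tau\sqrt n)$ for all $j\in\mathcal S^*$. Then*

$$(\widehat\beta_O-\beta^*)\big/\widehat{\operatorname{Var}}^{1/2}\xrightarrow{d}N(0,1),\qquad \widehat{\operatorname{Var}}/\operatorname{Var}_{\rm or}\xrightarrow{p}1+\iota.$$

*Hence $\widehat\beta_O\pm z_{1-\alpha/2}\widehat{\operatorname{Var}}^{1/2}$ has asymptotic coverage $1-\alpha$ and $\sqrt{1+\iota}$ times the oracle length.*

The bound on $|\gamma_j^*|$ says that the instruments have comparable strengths. If $m\ge c\sqrt q$, then $\Delta$ may diverge arbitrarily slowly, far below the level at which all instruments can be classified.

## 5. Conclusion and Discussion

The separation needed by the plurality rule changes abruptly when the margin passes $\sqrt q$. A close vote requires that almost every instrument be classifiable. A clear vote can be decided when almost none is.

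The results have limits. The constants are sharp in the worst case over designs whose largest standard error is $\tau$, and a particular design may need less. When $m$ is proportional to $q$, Theorem 1 applies but we do not determine the exact threshold; if $m>q/2$, the median is consistent without separation. We assume exact ties within groups, normal errors and individually strong instruments. The method is randomized and takes $\tau$ and $\Delta$ as given. The theory is asymptotic in $q$, and we have not studied the method numerically.

## A. Supplementary Materials: Proofs of Theorems

By Lemma 1 we may replace $T_j$ by $T_j^\circ$ throughout. Let $t^*=\beta^*/\bar\tau$.

### A.1. Two Preliminary Lemmas

Call $b\in\mathcal G$ *aligned* if some $t_j$ lies within $2\eta\bar\Delta$ of $b$. In that case $O_k(b)$ sums over all instruments outside the group of that $t_j$.

**LEMMA 3.** *Assume (I1), (I2), (SEP) and $\Delta\to\infty$. Let $P_\Delta=\exp\{-(1-8\eta)^2\bar\Delta^2/8\}$. For non-random weights $a$,*

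$$\max_{b\ {\rm aligned}}|\widehat O_0(b)-O_0(b)|=O_p(P_\Delta^{1/2}\|a\|).$$

*For non-random aligned $b$, we have $\widehat O_1(b)-O_1(b)=O_p(P_\Delta^{1/2}\|a\|+\|a_{\rm out}\|)$, where $a_{\rm out}$ retains the entries with $|t_j-b|>\bar\Delta/2$.*

The second lemma provides the hard cases for clear votes. Fix $\eta_0\in(0,1/4)$ and $s_*>0$, and let $\kappa=s_*^2/(1+s_*^2)$. For $\ell>0$ put

$$J(x)=1+\frac1\ell\Big\{\frac{\sin(\pi\eta_0x/\ell)}{\pi\eta_0x/\ell}\Big\}^2.$$

Let $G_{h,\delta}$ be the probability measure on the points $x_k=h+k\ell(1+\delta)$, $k\in\mathbb Z$, with masses proportional to $\varphi(x_k;s_*^2)J(x_k)$.

**LEMMA 4.** *Let $\ell\to0$, $h=o(\ell)$ and $0\le\delta\to0$. Put $\varpi=\exp\{-\kappa(1-3\eta_0)^22\pi^2/\ell^2\}$. For some $c_2>0$, eventually:*

*(i) the mass of $G_{h,\delta}$ at $x_0$ exceeds each of its other masses by at least $c_2$;*

*(ii) $G_{0,\delta}(\{0\})\ge(1+\delta/2)\,G_{0,0}(\{0\})$;*

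*(iii) the squared Hellinger distance between $G_{h,\delta}*\varphi$ and $G_{0,0}*\varphi$ is at most $C\varpi^2(h^2+\delta^2)$.*

### A.2. Proof of Theorem 1

Let $\mathcal E=\{q(e^{\omega^2}-1)\}^{1/2}$, and note that $\omega^2=4\pi^2(1+\eta)^4/\Delta^2$ with $(1+\eta)^4\le1+\varepsilon$.

*Cases (b) and (c).* In case (b), $\mathcal E=O(\sqrt q/\Delta)$. In case (c), $\omega^2\le(1+\varepsilon)^{-1}\log(m^2/q)$. In both cases $\mathcal E=o(m)$.

By Lemma 2, the criterion in (7) differs from $N(b)=\int\chi\{8(x-b)/\bar\Delta\}d\mu_1$ by $o_p(m)$, uniformly in $b$. Each $N(b)$ involves at most one group. Hence $N(t^*)=v$, while $N(b)\le v-m$ if $|b-t^*|>\bar\Delta/4$. It follows that $|\widehat t-t^*|\le\bar\Delta/4$ with probability tending to one.

*Case (a).* By (I2), with probability tending to one, $|\widehat\gamma_j|\ge|\gamma_j^*|/2$ for all $j$. By (3), $\tau\ge\|(1,-\theta_j)\|/(M\sqrt n|\gamma_j^*|)$. On that event, therefore,

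$$|R_j-t_j|=\frac{|(1,-\theta_j)(\xi_j+\rho_j)|}{\sqrt n\,\bar\tau|\widehat\gamma_j|}\le2M\|\xi_j+\rho_j\|.\tag{14}$$

The sum of $\|\xi_j\|^2$ over a group is stochastically at most $M^2$ times a chi-squared variable with $2v$ degrees of freedom. That variable exceeds $4v+8\log q$ with probability at most $q^{-2}$. So, with probability tending to one, every group has

$$\sum(R_j-t_j)^2\le S:=C(v+\log q).$$

We claim that $S/\bar\Delta^2=o(v)$. This is clear if $v\ge q^{1/4}$. Otherwise $m\le v<q^{1/4}$, so $\Delta^2\ge4\log q$, and the claim follows from $v\to\infty$.

A group at distance $x>2\eta\bar\Delta$ from $b$ contributes at most $4S/x^2$ to $n_b$. By (SEP), all such groups together contribute at most $CS/\bar\Delta^2=o(v)$. Thus $n_b\le v+o(v)$ for all $b$, and $n_b=o(v)$ if $b$ is not aligned. At the grid point nearest to $t^*$, we have $n_b\ge v-4S/(\eta\bar\Delta)^2=v-o(v)$. This point is therefore shortlisted, and every shortlisted point is aligned.

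Since $(1-8\eta)(1+\varepsilon)>1+\eta$, we have $qP_\Delta=o(m^2)$. Lemma 3 shows that $\widehat O_0-O_0=o_p(m)$ uniformly over the shortlist. Now $O_0(b)=q-v$ if $b$ is aligned with $t^*$, and $O_0(b)\ge q-v+m$ at every other aligned point. Hence $|\widehat t-t^*|\le2\eta\bar\Delta\le\bar\Delta/4$ with probability tending to one.

*Proof of (13).* When $|\widehat t-t^*|\le\bar\Delta/4$, the function $\widehat\chi$ equals one at $t^*$ and vanishes at all other $t_j$. Therefore

$$\widehat v-v=\int\widehat\chi\,d(\nu_1-\mu_1),\qquad \widehat\beta-\beta^*=\frac{\bar\tau}{\widehat v}\int(x-t^*)\widehat\chi(x)\,d(\nu_1-\mu_1).$$

By Lemma 2, the two integrals are $O_p(\mathcal E)$ and $O_p(\bar\Delta\mathcal E)$. In case (c), $\mathcal E=o(m)=o(v)$. In the other cases, $\mathcal E=O(\sqrt q)=o(v)$. Finally, treating $\Delta\le1$ and $\Delta>1$ separately gives

$$\bar\Delta\,\mathcal E\le C\sqrt q\exp\{2\pi^2(1+\varepsilon)/\Delta^2\}.\qquad\square$$

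### A.3. Proof of Theorem 2

In this design, the statistics $\mathbf Z_{\cdot j}^\top\mathbf Y/\sqrt n$ are sufficient and are independent $N(\sqrt n\,\theta_j,1)$. We call $\sqrt n\,\theta_j$ the *position* of instrument $j$. Condition (SEP) asks that distinct positions differ by at least $\Delta\sqrt{1+4b_0^2}$. Any list of positions with a unique largest group defines a parameter value: $\beta^*$ is the ratio of that group and $\pi_j^*=\theta_j-\beta^*$.

Choose $b_0\le1/2$ with $1+4b_0^2\le(1-\varepsilon/2)/(1-\varepsilon)$. Choose $\eta_0$ and $s_*$ with $\kappa(1-3\eta_0)^2>1-\varepsilon/2$. Let $c_1=\min(1/3,c_2/4)$.

For part (a), we construct two priors on $\mathcal P$, with $\beta^*=0$ and $\beta^*=b_0$, whose data distributions are at total variation distance $o(1)$. The bound for estimators is then the standard two-point bound. Under the first prior, an interval with the stated coverage contains both $0$ and $b_0$ with probability at least $1-2\alpha-o(1)$, which gives the bound on length.

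*Close votes.* Let $\ell=(1-\varepsilon/2)\Delta^*$, $N=\lfloor2q/5\rfloor$ and $N'=q-2N-m$. Assign the instruments uniformly at random to the positions $(0,\ell,b_0\sqrt n)$. The group sizes are

$$(N+m,\ N',\ N)\quad\text{under the first prior},\qquad (N-m,\ N'+2m,\ N)\quad\text{under the second}.$$

Both priors are supported on $\mathcal P$ for large $q$, and the winners are the first and third groups respectively.

Let $\zeta=2\Phi(-\ell/2)$ be the overlap of $N(0,1)$ and $N(\ell,1)$. These laws can be written as $(1-\zeta)P_0+\zeta P_*$ and $(1-\zeta)P_1+\zeta P_*$. Let $K_0$ and $K_1$ count the draws from $P_0$ and $P_1$. Given $(K_0,K_1)$, the data have the same law under both priors. So it suffices to compare these counts, which are independent binomials.

By unimodality, the total variation distance between $\operatorname{Bin}(k,1-\zeta)$ and $\operatorname{Bin}(k+1,1-\zeta)$ is at most the largest mass of the former. This is at most $C\{k\zeta(1-\zeta)\}^{-1/2}$. The total distance is thus at most $Cm/\sqrt{q\zeta}$. Since $\zeta\ge c\,\ell^{-1}e^{-\ell^2/8}$,

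$$\frac{m^2}{q\zeta}\le C\ell\,(m^2/q)^{1-(1-\varepsilon/2)^2}\to0.$$

For part (b), take $\ell$ to be a sufficiently large constant. Then $\zeta\in(0,1)$ is fixed and the binomial means differ by $O(\sqrt q)$. By the local central limit theorem, the total variation distance stays bounded away from one.

*Clear votes.* Let $\ell=(1-\varepsilon/2)\Delta^*$ and $\delta=8m/(c_2q)$, both of which tend to zero. Under the first prior, draw the positions independently from the equal mixture of $G_{0,\delta}$ and of $G_{0,0}$ translated by $b_0\sqrt n$. Under the second, exchange $G_{0,\delta}$ and $G_{0,0}$.

By Lemma 4(i) and (ii), the central atom of $G_{0,\delta}$ has expected count at least $c_2q/2$, and leads every other atom in expectation by at least $2m$. The variances of all counts sum to at most $q$, so the largest deviation is $O_p(\sqrt q)=o_p(m)$. With probability tending to one, every position is also within $q$ of its centre, $0$ or $b_0\sqrt n$. Since $\sqrt n\ge q^2$, each prior gives probability $1-o(1)$ to the part of $\mathcal P$ with the intended $\beta^*$. Conditioning on this event changes the data distribution by $o(1)$.

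By convexity and Lemma 4(iii), the squared Hellinger distance between the unconditioned data distributions is at most

$$Cq\delta^2\varpi^2\le C\,(m^2/q)^{1-\kappa(1-3\eta_0)^2/(1-\varepsilon/2)^2}\to0.$$

This completes part (a).

*Part (c).* Let $\ell=\Delta\sqrt{1+4b_0^2}$ and $h=4q^{-1/2}\exp\{2\pi^2(1-\varepsilon)/\Delta^2\}$. Then $h\le4q^{-\varepsilon/2}=o(\ell)$. Draw the positions independently from $G_{0,0}$ under one prior and from $G_{h,0}$ under the other.

As above, Lemma 4(i) shows that both priors concentrate on $\mathcal P$, with $\beta^*=0$ and $\beta^*=h/\sqrt n$. The squared Hellinger distance is at most $Cqh^2\varpi^2$. This tends to zero because $\kappa(1-3\eta_0)^2/(1+4b_0^2)>1-\varepsilon$ and $\Delta\to0$. The two-point bound and $\tau\le2/\sqrt n$ finish the proof. $\square$

### A.4. Proof of Theorem 3

Write $\gamma=\boldsymbol\gamma^*_{\mathcal S^*}$ and $\mathcal V=\mathcal V^*$. By (3) and the assumptions, $|\gamma_j|\asymp1/(\tau\sqrt n)$ and $\|\gamma_{\mathcal V}\|\asymp\|\gamma\|$.

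*Independent copies.* Given the data, the three copies are normal with a covariance whose eigenvalues are of order $1/n$. Replacing $\rho_j$ by zero and $\widehat{\boldsymbol\Theta}$ by $\boldsymbol\Theta^*$ changes this law by a Kullback–Leibler divergence

$$O\Big(\sum_j\|\rho_j\|^2+q\|\widehat{\boldsymbol\Theta}-\boldsymbol\Theta^*\|^2\Big)=o_p(1).$$

By coupling, we may therefore take the copies to be unbiased and normal with covariance $\mathbf K\otimes\boldsymbol\Omega\otimes\boldsymbol\Theta^*/n$. In particular, they are independent.

By Theorem 1, $|b-\beta^*|\le\eta\Delta\tau$ with probability tending to one. At most three grid points satisfy this inequality. We prove an expansion for each such non-random $b$, with a leading term that does not depend on $b$.

*Weights.* Let $w^*$ equal $(\boldsymbol\Omega_{\mathcal V\mathcal V})^{-1}\gamma_{\mathcal V}$ on $\mathcal V$ and zero elsewhere. The argument for (14) shows that $\widehat{\mathcal V}$ misclassifies $j$ with probability $o(1)$, uniformly in $j$. Hence any non-random vector $x$, restricted to the misclassified indices, has norm $o_p(\|x\|)$.

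Let $w^\circ$ be $w^*$ with its entries outside $\widehat{\mathcal V}$ set to zero. Then

$$\boldsymbol\Omega_{\widehat{\mathcal V}\widehat{\mathcal V}}(w-w^\circ)_{\widehat{\mathcal V}}=(\boldsymbol\gamma^{(2)}-\gamma)_{\widehat{\mathcal V}}+(\gamma-\boldsymbol\Omega w^*)_{\widehat{\mathcal V}}+\{\boldsymbol\Omega(w^*-w^\circ)\}_{\widehat{\mathcal V}}.$$

The first term has norm $O_p(\sqrt{q/n})=o_p(\|\gamma\|)$. The second is supported on $\widehat{\mathcal V}\setminus\mathcal V$, and $w^*-w^\circ$ is supported on $\mathcal V\setminus\widehat{\mathcal V}$. Thus $\|w-w^*\|=o_p(\|\gamma\|)$, and so $\|w_{\mathcal V^c}\|=o_p(\|\gamma\|)$. By (I2), $\max_j|\gamma_j^{(3)}|=O_p\{1/(\tau\sqrt n)\}$. It follows that

$$\tau\|a\|=O_p(\|\gamma\|/\sqrt n),\qquad \tau\|a_{\mathcal V^c}\|=o_p(\|\gamma\|/\sqrt n).\tag{15}$$

*Expansion.* From (10),

$$\widehat\beta_O-\beta^*=\frac{w^\top(\boldsymbol\Gamma^{(1)}-\beta^*\boldsymbol\gamma^{(1)})-\bar\tau\widehat O_1+(\beta^*-b)\widehat O_0}{w^\top\boldsymbol\gamma^{(1)}-\widehat O_0}.$$

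Let $\mathbf e$ be the centred version of $\boldsymbol\Gamma^{(1)}-\beta^*\boldsymbol\gamma^{(1)}$. The first term of the numerator is

$$w^\top\mathbf e+\sum_{j\notin\mathcal V}w_j\gamma_j(\theta_j-\beta^*).$$

Since $\mathbf e$ is independent of $w$, we have $w^\top\mathbf e=w^{*\top}\mathbf e+o_p(\|\gamma\|/\sqrt n)$. Replacing $w_j\gamma_j$ by $a_j$ in the sum makes an error that, given $w$, has mean zero and variance at most $C\|w_{\mathcal V^c}\|^2/n$. Moreover, with $O_k=O_k(b/\bar\tau)$,

$$\sum_{j\notin\mathcal V}a_j(\theta_j-\beta^*)=\bar\tau O_1-(\beta^*-b)O_0.$$

Apply Lemma 3 conditionally on the second and third copies. By (15) and $\Delta P_\Delta^{1/2}\to0$, both $\bar\tau(\widehat O_1-O_1)$ and $(\beta^*-b)(\widehat O_0-O_0)$ are $o_p(\|\gamma\|/\sqrt n)$. The numerator is therefore $w^{*\top}\mathbf e+o_p(\|\gamma\|/\sqrt n)$.

For the denominator, $|O_0|\le\|w_{\mathcal V^c}\|\|\boldsymbol\gamma^{(3)}\|=o_p(\|\gamma\|^2)$ and $\widehat O_0-O_0=o_p(\|a\|)=o_p(\|\gamma\|^2)$. So the denominator equals $w^{*\top}\gamma\,\{1+o_p(1)\}$, where $w^{*\top}\gamma\asymp\|\gamma\|^2$. The same is true of $w^\top\boldsymbol\gamma^{(2)}$.

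Finally, $w^{*\top}\mathbf e/w^{*\top}\gamma$ is exactly $N\{0,(1+\iota)\operatorname{Var}_{\rm or}\}$, and $\operatorname{Var}_{\rm or}\asymp1/(n\|\gamma\|^2)\to0$. Both claims follow. $\square$

## B. Supplementary Materials: Proofs of Extra Lemmas

### B.1. Proof of Proposition 1

Let $\widehat{\boldsymbol\Sigma}=\mathbf W^\top\mathbf W/n$ and $\lambda_n=C\sqrt{\log p/n}$. We use three standard facts, valid under the stated conditions [Belloni et al., 2011, Sun and Zhang, 2012, Javanmard and Montanari, 2014]; see also Lemmas 4, 5, 9 and 10 of Guo et al. [2018].

1. In each reduced form, the square-root Lasso has $\ell_1$ error $O_p(s\lambda_n)$ and mean squared prediction error $O_p(s\lambda_n^2)$.
2. With probability tending to one, $\|\widehat{\boldsymbol\Sigma}\boldsymbol\Sigma^{*-1}-\mathbf I\|_\infty\le\lambda_n$.
3. The coordinatewise debiased estimates of $\gamma_j^*$ are conditionally normal and unbiased, with variances of order $1/n$, up to a uniform remainder $O_p(s\lambda_n^2)$.

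By the first fact, the residual covariance $\widehat{\boldsymbol\Theta}$ has error $O_p(n^{-1/2}+s\lambda_n^2)=o_p(q^{-1/2})$. By the third, thresholding at $\sqrt{3\log p_z}$ estimated standard errors selects $\mathcal S^*$ with probability tending to one.

Now debias the selected coordinates jointly. Let $\widehat{\mathbf U}\in\mathbb R^{p\times q}$ minimize $\|\mathbf U^\top\widehat{\boldsymbol\Sigma}\mathbf U\|$ subject to $\|\widehat{\boldsymbol\Sigma}\mathbf U-\mathbf I_{\cdot\widehat{\mathcal S}}\|_\infty\le\lambda_n$. To each Lasso estimate add $\widehat{\mathbf U}^\top\mathbf W^\top/n$ times its residual vector. On $\{\widehat{\mathcal S}=\mathcal S^*\}$, the matrix $\widehat{\mathbf U}$ depends on $\mathbf W$ only. Thus (2) holds with $\boldsymbol\Omega=\widehat{\mathbf U}^\top\widehat{\boldsymbol\Sigma}\widehat{\mathbf U}$ and $\sum_j\|\rho_j\|^2=O_p(qs^2\log^2p/n)=o_p(1)$.

The columns of $\boldsymbol\Sigma^{*-1}$ indexed by $\mathcal S^*$ are feasible. Sample covariances of $q=o(n)$ sub-Gaussian variables converge in operator norm, so $\|\boldsymbol\Omega\|\le C$ and $\|\widehat{\boldsymbol\Sigma}_{\mathcal S^*\mathcal S^*}\|\le C$. For a unit vector $x$, the constraint and the Cauchy–Schwarz inequality give

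$$1-q\lambda_n\le x^\top(\widehat{\boldsymbol\Sigma}\widehat{\mathbf U})_{\mathcal S^*\cdot}\,x\le C(x^\top\boldsymbol\Omega x)^{1/2}.$$

Since $q\lambda_n\to0$, the eigenvalues of $\boldsymbol\Omega$ are also bounded below. Condition (I2) follows from $q\le p_z$. $\square$

### B.2. Proof of Lemma 1

The main step concerns a single instrument.

**LEMMA 5.** *Let $A\sim N(\vartheta r,1)$ and $B\sim N(r,1)$ be independent. Suppose $L\to\infty$, $r^2/L\to\infty$ and $(1+\eta)(1+\vartheta^2)\le r^2\varsigma^2$. If $C_0$ is large enough, depending only on $\eta$, then a draw from the normalized positive part of (5) is eventually within total variation distance $e^{-L}$ of $N(\vartheta,\varsigma^2)$.*

*Proof.* Write $g(y;A,z)=\varphi(y-A/z;\varsigma^2-z^{-2})$. Let

$$E=\{|A-\vartheta r|\le C_1\sqrt L,\ |B-r|\le H\},$$

where $C_1$ is chosen after $C_0$. For large constants, $\mathbf P(E^c)\le e^{-2L}$.

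*Step 1: on $E$, the kernel is almost a density.* Put

$$x=\frac{y-A/B}{\varsigma},\qquad s_0=1-\frac1{B^2\varsigma^2},\qquad \kappa_0=\frac{A}{B^2\varsigma},\qquad \lambda=1-\frac{\kappa_0^2}{s_0}.$$

On $E$, we have $B/r\to1$ and $|A/B-\vartheta|=o(1+|\vartheta|)$. Hence

$$s_0-\kappa_0^2=1-\frac{1+A^2/B^2}{B^2\varsigma^2}\ge\lambda_0:=\eta/3.$$

So $s_0$ and $\lambda$ lie in $[\lambda_0,1]$, and $|\kappa_0|\le1$.

Let $\Psi(z)=z^2/2+\log g(y;A,B+z)$, so that $k=(2\pi)^{-1/2}\int_{-H}^He^{\Psi(iw)}dw$. On any disc $|z|\le C\sqrt L$, the function $\Psi$ is analytic and $z/B\to0$. Uniformly on the disc and in $y$,

$$\Psi(z)=-\tfrac12\log(2\pi\varsigma^2s_0)+\frac{z^2}2-\frac{(x+\kappa_0z)^2}{2s_0}+o(1+x^2+|z|^2).\tag{16}$$

Taking $z=iw$ gives $|k|\le C\varsigma^{-1}e^{-x^2/4}$. The region $|x|>3\sqrt L$ thus contributes $O(e^{-2L})$ to $\int|k|\,dy$.

Suppose now that $|x|\le3\sqrt L$. The remainder in (16) is analytic and $o(L)$ on each such disc. Cauchy's estimates give

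$$\Psi'(z)=\lambda z-\kappa_0x/s_0+o(\sqrt L),\qquad \Psi''(z)=\lambda+o(1).$$

As $\Psi$ is real on the real axis, $\Psi'$ has a real zero $z_0$ with $|z_0|\le4\sqrt L/\lambda_0^2$. Move the contour to the segment from $z_0-iH$ to $z_0+iH$. The integral along it is

$$e^{\Psi(z_0)}\int_{-H}^He^{-\{\lambda+o(1)\}w^2/2}dw=e^{\Psi(z_0)}\{\sqrt{2\pi/\lambda}+o(1)\},$$

which has positive real part. On the two horizontal sides, (16) gives

$$|e^\Psi|\le C\varsigma^{-1}\exp\{z_0^2/2-\lambda_0H^2/2+o(L)\}\le\varsigma^{-1}e^{-3L}$$

when $C_0$ is large. Hence $k\ge-C\varsigma^{-1}\sqrt L\,e^{-3L}$ on $|x|\le3\sqrt L$.

Altogether, the negative part of $k$ has integral $O(e^{-2L})$. Each $g$ integrates to one in $y$, so $\int k\,dy=1-O(e^{-2L})$. On $E$, the sampling density is therefore within $O(e^{-2L})$ of $k$ in $L^1$.

*Step 2: the kernel is almost unbiased.* Completing the square gives

$$\int|\varphi(y-\mu;\sigma^2)|\,dy=\Big(\frac{|\sigma^2|}{\operatorname{Re}\sigma^2}\Big)^{1/2}\exp\Big\{\frac{(\operatorname{Im}\mu)^2}{2\operatorname{Re}\sigma^2}\Big\}.\tag{17}$$

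For $|B-r|\le H$, $|w|\le H$ and any real $A$, this yields

$$\int|g(y;A,B+iw)|\,dy\le C\exp\{CH^2+o(1)(A-\vartheta r)^2\}.$$

So if $C_1$ is large, dropping the restriction on $A$ changes $\mathbf E(k\mathbf 1_E)$ by $O(e^{-2L})$ in $L^1$.

Averaging over $A$ gives $\mathbf E\,g(y;A,z)=\varphi(y-\vartheta r/z;\varsigma^2)$. For real $z$ this is a convolution of normal densities. It extends analytically to $|z-r|\le2H$, because $\operatorname{Re}\{(\varsigma^2z^2-1)^{-1}\}>0$ there. We are left with

$$\iint_{[-H,H]^2}\varphi\Big(y-\frac{\vartheta r}{r+w'+iw};\varsigma^2\Big)\varphi(w')\varphi(w)\,dw'\,dw.$$

The first factor is analytic in $w'+iw$, and the weight is rotation invariant. By the mean value property, the disc of radius $H$ contributes exactly $(1-e^{-H^2/2})\varphi(y-\vartheta;\varsigma^2)$.

On the rest of the square, (17) bounds the $L^1$ norm of the first factor by

$$\exp\Big[\frac{\{1+o(1)\}\vartheta^2w^2}{2r^2\varsigma^2}\Big]\le e^{(1-\lambda_0)w^2/2}.$$

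This part contributes $O(e^{-\lambda_0H^2/2})=O(e^{-2L})$. Combining the two steps proves the lemma. $\square$

We now prove Lemma 1. Because of the random offset $U$, with probability tending to one $\widetilde{\boldsymbol\Theta}$ equals the matrix obtained by rounding $\boldsymbol\Theta^*+2\eta'\mathbf I$. We use that matrix and condition on $U$. Then

$$\boldsymbol\Theta^*+\eta'\mathbf I\preceq\widetilde{\boldsymbol\Theta}\preceq(1+\eta)\boldsymbol\Theta^*.$$

Given the data, the pairs $(\widetilde\Gamma_j,\widetilde\gamma_j)$ are independent normal. Replacing $\rho_j$ by zero and $\widehat{\boldsymbol\Theta}$ by $\boldsymbol\Theta^*$ changes their joint law by a Kullback–Leibler divergence $O(\sum_j\|\rho_j\|^2+q\|\widehat{\boldsymbol\Theta}-\boldsymbol\Theta^*\|^2)=o_p(1)$. By coupling, we may make this replacement.

Each pair then has covariance $\Omega_{jj}\widetilde{\boldsymbol\Theta}/n$. So $(A_j,B_j)$ is distributed as in Lemma 5, with

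$$r=\sqrt{n/\Omega_{jj}}\,\gamma_j^*/s_2,\qquad \vartheta=(\theta_j-c_0)s_2/s_1.$$

Condition (I2) gives $r^2/L\to\infty$, and

$$\frac{1+\vartheta^2}{r^2}=\frac{s_2^2}{s_1^2}\cdot\frac{\Omega_{jj}(1,-\theta_j)\widetilde{\boldsymbol\Theta}(1,-\theta_j)^\top}{n\gamma_j^{*2}}\le\frac{s_2^2}{s_1^2}(1+\eta)\tau^2=\frac{\varsigma^2}{1+\eta}.$$

Hence $T_j$ is within $q^{-2}$ of $N(t_j,1)$ in total variation. Using independent randomness for each $j$, modify $T_j$ with probability at most $q^{-2}$ to obtain $T_j^\circ\sim N(t_j,1)$.

It remains to prove (11), which is a form of Gebelein's inequality [Beśka and Ciesielski, 2006]. Given $(\xi_j)$, the $T_j^\circ$ are independent, and the law of $T_j^\circ$ depends only on $\xi_j$. By the law of total variance, it suffices to treat functions of the $\xi_j$.

Let $\mathbf R$ be the correlation matrix of $\boldsymbol\Omega$, so that $\|\mathbf R\|\le M^2$. Expand each function in orthonormal Hermite polynomials of $(\Omega_{jj}\boldsymbol\Theta^*)^{-1/2}\xi_j$. Different polynomials are uncorrelated, also across instruments. The same polynomial of total degree $d\ge1$ has covariance $R_{jk}^d$ between instruments $j$ and $k$. By Schur's product theorem, the matrix $(R_{jk}^d)$ has norm at most $\|\mathbf R\|$. Summing over polynomials gives (11). The means in (11) do not depend on $U$, so the inequality also holds unconditionally. $\square$

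### B.3. Proof of Lemma 2

It suffices to take $a_j\ge0$. By (11), $e^{u^2/2}\sum_ja_je^{iuT_j^\circ}$ has mean $\mathcal F\mu_a(u)$ and variance at most $M^2\|a\|^2(e^{u^2}-1)$. Markov's inequality and the definition of $\nu_a$ give

$$\mathcal D:=\|\mathcal F\nu_a-\mathcal F\mu_a\|_\omega\le Q(\nu_a)^{1/2}+Q(\mu_a)^{1/2}=O_p\{\|a\|(e^{\omega^2}-1)^{1/2}\}.$$

We prove the deterministic bound $|\int f\,d(\nu_a-\mu_a)|\le C\,|||f|||\,\mathcal D$. Rescale so that $\bar\Delta=1$ and $\omega=2\pi(1+\eta)$, and let $\Lambda=\{t_j\}$. If $F\in L^2$ has spectrum in $[-\omega,\omega]$, Plancherel's theorem gives

$$\Big|\int F\,d(\nu_a-\mu_a)\Big|\le C\|F\|_{L^2}\,\mathcal D.\tag{18}$$

*Step 1: interpolating functions.* We use the inequality of Ingham [1936]: for each $\omega_0>\pi$ there is $c>0$ such that

$$\int_{-\omega_0}^{\omega_0}\Big|\sum_kc_ke^{ix_ku}\Big|^2du\ge c\sum_k|c_k|^2$$

for every finite set $\{x_k\}$ with gaps at least one. Take $\omega_0=\pi(1+\eta/2)$. By duality, for any such set and any point $y$ in it, some real function with spectrum in $[-\omega_0,\omega_0]$ and $L^2$ norm at most $C$ equals one at $y$ and vanishes at the other points. This function and its first two derivatives are bounded by $C$.

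Multiply it by the translate to $y$ of a fixed real Schwartz function that equals one at zero and has spectrum in $[-\pi\eta/2,\pi\eta/2]$. The product $p_y$ has the same values on the set and has spectrum in $[-\omega/2,\omega/2]$. It satisfies

$$|p_y^{(l)}(x)|\le C(1+|x-y|)^{-4},\qquad l=0,1,2.$$

*Step 2: $\nu_a$ concentrates near $\Lambda$.* Let $d(x)=\min\{1,\operatorname{dist}(x,\Lambda)\}$. For $y\in\mathbb R$, let $\Lambda_y$ consist of the points of $\Lambda$ at distance less than one from $y$. There are at most two. Construct $p_y$ for the set $(\Lambda\setminus\Lambda_y)\cup\{y\}$, and put

$$F(x)=p_y(x)^2\prod_{z\in\Lambda_y}(x-z)^2.$$

Then $F$ is non-negative, vanishes on $\Lambda$, has spectrum in $[-\omega,\omega]$ and has $L^2$ norm at most $C$.

On a neighbourhood of $y$ of fixed radius, $p_y\ge1/2$. Also $\prod_{z\in\Lambda_y}|x-z|\ge d(x)/2$, because if there are two factors, one of them is at least $1/2$. So $F\ge d^2/16$ on this neighbourhood. Since $\nu_a\ge0$ and $\int F\,d\mu_a=0$, applying (18) and covering by such neighbourhoods gives

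$$\int_I d(x)^2\,d\nu_a(x)\le C\mathcal D\quad\text{for every interval }I\text{ of length one}.\tag{19}$$

*Step 3: matching $f$ to first order.* For $z\in\Lambda$, construct $p_z$ for the set $\Lambda$, and put

$$F(x)=\sum_{z\in\Lambda}\big[f(z)+\{f'(z)-2f(z)p_z'(z)\}(x-z)\big]\,p_z(x)^2.$$

This function has spectrum in $[-\omega,\omega]$, and $\|F\|_{L^2}\le|||F|||\le C|||f|||$. The difference $g=f-F$ vanishes on $\Lambda$ together with its derivative. By Taylor's theorem, for $x\in[l,l+1]$,

$$|g(x)|\le d(x)^2\sup_{[l-1,l+2]}(|g|+|g''|).$$

Hence (19) gives $\int|g|\,d\nu_a\le C|||f|||\,\mathcal D$, while $\int g\,d\mu_a=0$. Applying (18) to $F$ completes the proof. $\square$

### B.4. Proof of Lemma 3

If $b$ is aligned, then $u(t_j-b)\ge(1/2-2\eta)\bar\Delta$ for all $j$. The cut-off in $f_k$ therefore equals one at every $t_j-b$, and

$$\widehat O_k(b)-O_k(b)=\sum_ja_j\{h_k(T_j^\circ-b)-\mathbf Eh_k(T_j^\circ-b)\}+\int f_k(x-b)\,d(\nu_a-\mu_a).\tag{20}$$

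Within distance $u(x)$ of $x$, the function $h_k$ agrees with an affine function, and convolution with $\varphi$ preserves affine functions. So where $u(x)\ge1$, the difference $h_k-h_k*\varphi$ and its first two derivatives are bounded by $C\{\bar\Delta+u(x)\}^3e^{-u(x)^2/2}$.

On the support of $f_k$ we have $u(x)\ge(1/2-3\eta)\bar\Delta$. It follows that $|||f_k(\cdot-b)|||\le CP_\Delta$ for all $b$. By Lemma 2, the last term of (20) is $O_p(P_\Delta\|a\|)$, uniformly in $b$.

For $k=0$, we have $\operatorname{Var}h_0(T_j^\circ-b)\le2\exp\{-u(t_j-b)^2/2\}$. For fixed $j$, the sum of these bounds over aligned grid points is at most $CP_\Delta$. By (11), the second moments of the first term of (20) sum over aligned $b$ to at most $CP_\Delta\|a\|^2$. This proves the first claim.

For $k=1$ and $|t_j-b|\le2\eta\bar\Delta$, we have $\mathbf Eh_1(T_j^\circ-b)^2\le CP_\Delta$. For the other $j$, write $h_1(x)=x-x\mathbf 1(|x|\le\bar\Delta/2)$ to see that the variance is at most $C$. The second claim follows from (11). $\square$

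### B.5. Proof of Lemma 4

Let $\omega_\ell=2\pi/\ell$ and $\omega'=\omega_\ell/(1+\delta)$. The Fourier transform of the squared sinc function is triangular. Hence $J(x)=\int e^{iux}\lambda(du)$ for a positive measure $\lambda$ on $[-\eta_0\omega_\ell,\eta_0\omega_\ell]$ with mass $1+1/\ell$.

Consider the unnormalized mixture density

$$\widetilde f(y)=\ell(1+\delta)\sum_k\varphi(x_k;s_*^2)J(x_k)\varphi(y-x_k),$$

and let $Z=\int\widetilde f$. We use the identity $\varphi(x;s_*^2)\varphi(y-x)=\varphi(y;1+s_*^2)\varphi(x-\kappa y;\kappa)$. Poisson summation gives

$$\widetilde f(y)=\varphi(y;1+s_*^2)\sum_{l\in\mathbb Z}e^{-il\omega'h}\int\exp\Big\{i(u+l\omega')\kappa y-\frac{\kappa(u+l\omega')^2}{2}\Big\}\lambda(du).$$

The term $l=0$ of the sum is $\int J(x)\varphi(x-\kappa y;\kappa)\,dx\ge1$. It does not depend on $h$ or $\delta$. Its contribution to $Z$ is $\int\varphi(x;s_*^2)J(x)\,dx$, which lies between $1$ and $1+\varphi(0;s_*^2)/\eta_0$.

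For $l\ne0$ we have $|u+l\omega'|\ge(1-2\eta_0)|l|\omega_\ell$. So these terms sum to $O(\varpi)$, and the derivatives of their sum in $h$ and $\delta$ are $O\{(1+|y|)\varpi\}$. Here polynomial factors in $\omega_\ell$ are absorbed by the change from $2\eta_0$ to $3\eta_0$. Writing $\partial$ for either derivative, we obtain

$$Z\asymp1,\qquad |\partial\log Z|\le C\varpi,\qquad \int(\partial\widetilde f)^2/\widetilde f\le C\varpi^2.$$

The Fisher information of $\widetilde f/Z$ in $(h,\delta)$ is therefore $O(\varpi^2)$. Integrating along the segment from $(0,0)$ to $(h,\delta)$ proves (iii).

The mass of $G_{0,\delta}$ at zero is $\ell(1+\delta)\varphi(0;s_*^2)J(0)/Z$. The bound on $\partial\log Z$ gives (ii).

Finally, $\ell J(x_0)\to1$ because $h=o(\ell)$. For $k\ne0$ we have $|x_k|\ge\ell/2$, and so $\ell J(x_k)\le1-c$. Since $\varphi(x_0;s_*^2)\to\varphi(0;s_*^2)=\max_x\varphi(x;s_*^2)$ and $Z\asymp1$, this proves (i). $\square$
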